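# Optimal rates of bandwidth selection for the mean integrated absolute error in kernel density estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

The bandwidth that minimizes the mean integrated square error of a kernel density estimator can be selected with relative error of order $n^{-1/2}$. We solve the corresponding problem for the mean integrated absolute error, for the Epanechnikov kernel and densities with exponentially bounded tails that satisfy $|f^{(k)}|\le Cf^{1-k/s}$ for $k\le s$. A Fourier based plug-in selector is proposed. For $s\ge14$, under a regularity condition on the low level sets of $f$, its relative error has order $(L_n/n)^{1/2}$, where $L_n$ is the length of $\{f>1/n\}$, and this order is locally minimax. For such densities, root-$n$ selection is therefore possible exactly when $\{f>0\}$ has finite length, and the selector is then efficient. At the normal density the best rate is $n^{-1/2}(\log n)^{1/4}$. Without the level set condition, for $s\ge9$ and large $C$, the minimax rate is $n^{-9s/(20s+10)+o(1)}$. No amount of smoothness gives a uniform rate faster than $n^{-9/20}$, even with compact support.

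KEYWORDS: Bandwidth selection, kernel density estimation, $L_1$ error, plug-in method, information bound, minimax rate.

AMS SUBJECT CLASSIFICATIONS: 62G07, 62G20.

# 1 Introduction

Given independent observations $X_1,\ldots,X_n$ from a density $f$ on $\mathbb R$, consider the kernel estimator

$$f_n(x)=\frac1n\sum_{i=1}^nK_h(x-X_i),\qquad K_h(\cdot)=K(\cdot/h)/h .$$

When the bandwidth $h$ is meant to minimize the mean integrated square error (MISE), the limits of data-based selection for smooth densities are known. The best relative rate is $n^{-1/2}$ (Hall and Marron 1991), and the best asymptotic variance was found by Fan and Marron (1992). Both are attained by the selectors of Hall et al. (1991) and Chiu (1991), and by the Fourier series based plug-in selector of Tenreiro (2011). The last of these assumes that $f$ has compact support. For the MISE this is a requirement of the Fourier series and not of the problem. Recent work on plug-in rules, such as Hjort (2026) and Kabgani and Lotfian (2026), also takes the MISE as its criterion.

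Devroye and Györfi (1985) argued that a density estimate should instead be judged by its $L_1$ error, which is scale free and equals twice the largest error made on the probability of an event. The target then becomes

$$h_0=h_0(f)\in\operatorname*{argmin}_{h>0}R(h),\qquad R(h)=\mathrm E\int|f_n-f|. \tag{1}$$

Throughout the paper $K(u)=\frac34(1-u^2)_+$ is the Epanechnikov kernel, the asymptotically best nonnegative kernel for this criterion. Our results hold for any choice of the minimizer in (1).

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and put

$$\psi(z)=z(2\Phi(z)-1)+2\varphi(z),\qquad v(z)=2z(2\Phi(z)-1)-\varphi(z).$$

Hall and Wand (1988) obtained the first order approximation to $h_0$. It can be written

$$h_1=(60\rho_f^2)^{1/5}n^{-1/5},\qquad\text{where }\rho_f>0\text{ solves}\quad\int_{\{f>0\}}\sqrt f\;v\big(\rho_ff''/\sqrt f\big)=0. \tag{2}$$

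They also gave a plug-in version that is optimal to first order. Other $L_1$ selectors are the double kernel method of Devroye (1989) and the method of Devroye and Lugosi (1996), whose risk is asymptotically within a constant factor of the optimum for every density. See Devroye (1997) for a survey. To our knowledge, neither the best rate of convergence to $h_0$ nor an information bound has been found for this criterion.

We obtain both, and the answers differ from those for the MISE in two ways. First, a support of finite length is now necessary for root-$n$ selection. Secondly, the rate $n^{-1/2}$ is not attainable uniformly over smoothness classes. Both effects come from the region where $f$ is small. Where $f$ has order $n^{-4/5}$, a kernel window holds only a few observations and the normal approximation behind (2) fails. Our selector keeps the exact Poisson form of the risk there.

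Several tools are borrowed. Minimizing a risk evaluated at a pilot estimate is the idea of smoothed cross-validation (Hall et al. 1992). Our pilot is a flat-top estimator (Politis and Romano 1999), whose error is small where $f$ is small, as in Patschkowski and Rohde (2016). The smoothness condition is that of Ray and Schmidt-Hieber (2017). One lower bound uses the moment matching method of Lepski et al. (1999). Han et al. (2020) showed that low density regions govern the related problem of entropy estimation.

Section 2 defines the selector and describes its asymptotic behaviour. Section 3 gives lower bounds at a fixed density, and Section 4 gives the minimax rate. All proofs are in Section 5.

# 2 A Fourier based plug-in bandwidth selector

For an integer $s\ge9$ and $C>0$, let $\mathcal F(s,C)$ be the set of $s$ times continuously differentiable densities with

$$|f^{(k)}(x)|\le Cf(x)^{1-k/s}\quad(1\le k\le s),\qquad f(x)\le Ce^{-|x|/C}, \tag{3}$$

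for all $x$, where $f^0=1$. For suitable $C$, this holds for finite normal mixtures, the logistic density, the density proportional to $\exp\{-1/(1-x^2)\}$ on $]-1,1[$, and finite beta mixtures with shape parameters larger than $s+1$.

Let $L(\lambda)$ be the Lebesgue measure of $\{f>\lambda\}$, and $L_n=L(1/n)$. Some results use the following condition.

**(T)** *The function $L$ is locally absolutely continuous on some interval $]0,\lambda_0[$. As $\lambda\to0$, the quantity $\lambda\log(1/\lambda)|L'(\lambda)|$ is $O(L(\lambda))$, and it is $o(1)$ if $L(0)<\infty$.*

Condition (T) holds if $\{f>0\}$ is an interval and $\ell=-\log f$ is convex near both ends, as in all the examples above. Indeed, a point $x$ near an end with $f(x)=\lambda$ contributes $\ell(x)/|\ell'(x)|\le|x-x_0|+\ell(x_0)/|\ell'(x)|$, for any $x_0$ near the same end. At a finite end $|\ell'|\to\infty$.

The selector minimizes an approximation to $R$. Let $S_\mu$ be the sum of $K(u)$ over the points $u$ of a Poisson process of intensity $\mu$ on $[-1,1]$, and let

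$$\Lambda(\mu)=\mathrm E|S_\mu-\mu| .$$

This function depends on the kernel only. For a smooth function $g$, at the points where $g>0$, put

$$b=\frac{h^2g''}{10}+\frac{h^4g^{(4)}}{280},\qquad V_0=\frac{3g}{5nh},\qquad V=V_0+\frac{3hg''}{70n}-\frac{g^2}{n},$$

$$T(h;g)=\sqrt V\,\psi\Big(\frac b{\sqrt V}\Big)-\sqrt{V_0}\,\psi(0)-\frac{3}{14nh}\,\frac b{\sqrt V}\,\varphi\Big(\frac b{\sqrt V}\Big).$$

The approximation is

$$R^*(h;g)=\frac1{nh}\int\Lambda(nhg_+)+\int_{\{g>n^{-1/2}\}}T(h;g). \tag{4}$$

The first term treats the data as a locally homogeneous Poisson process. The second corrects it for bias, variance and skewness.

Fix an even, infinitely differentiable function $\tau$ with compact support, equal to one near the origin. With $\tilde\phi(t)=n^{-1}\sum_je^{itX_j}$ and a cut-off $m=n^\beta$, the pilot is

$$\hat f(x)=\frac1{2\pi}\int\tau(t/m)\,\tilde\phi(t)\,e^{-itx}\,dt .$$

Let $\hat h_1$ be given by (2), with $\hat f$ in place of $f$ and integration over $\{\hat f>n^{-1/2}\}$. The proposed bandwidth is

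$$\hat h=\operatorname*{argmin}_{\hat h_1/2\le h\le2\hat h_1}R^*(h;\hat f). \tag{5}$$

We take the smallest minimizer, and set $\hat h=n^{-1/5}$ if any of these quantities is undefined.

To describe the limit law, define on $\{f>0\}$

$$z=\frac{\rho_ff''}{\sqrt f},\qquad\Psi=\frac{v(z)-zv'(z)}{2\sqrt f}+\rho_f\frac{d^2}{dx^2}v'(z),\qquad A=\int\sqrt f\,z\,v'(z)>0 .$$

By (3), $z$, $z'$ and $z''$ are bounded, and $z\to0$ as $f\to0$. Hence

$$\sqrt f\,\Psi\ \text{ is bounded},\qquad\sqrt{f(x)}\,\Psi(x)\to-\varphi(0)/2\ \text{ as }f(x)\to0. \tag{6}$$

Equation (2) and two integrations by parts on each component of $\{f>0\}$ give $\mathrm E\Psi(X_1)=-A/2+A=A/2$. Put

$$\sigma^2(f)=\frac1{25}\left(\frac{\mathrm E\Psi(X_1)^2}{\mathrm E^2\Psi(X_1)}-1\right)=\Big(\frac2{5A}\Big)^2\operatorname{Var}\Psi(X_1).$$

By (6), $\sigma^2(f)$ is finite if and only if $L(0)<\infty$.

**Theorem 1.** *Let $\hat h$ be given by (5).*

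*a)* Uniform rate. *If $s\ge9$ and $\beta=9/(10s+5)$, then*

$$\sup_{f\in\mathcal F(s,C)}\mathrm P_f\left(\Big|\frac{\hat h}{h_0}-1\Big|>n^{-9s/(20s+10)}\log^3n\right)\to0 .$$

*b)* Rate at a fixed density. *If $s\ge14$, $9/(10s)<\beta<1/15$, and $f\in\mathcal F(s,C)$ satisfies (T), then*

$$\frac{\hat h}{h_0}-1=O_p\big(\sqrt{L_n/n}\big).$$

*c)* Asymptotic normality. *If the conditions of b) hold and $L(0)<\infty$, then*

$$\sqrt n\left(\frac{\hat h}{h_0}-1\right)=-\frac2{5A\sqrt n}\sum_{i=1}^n\{\Psi(X_i)-\mathrm E\Psi(X_1)\}+o_p(1)\xrightarrow{d}N\big(0,\sigma^2(f)\big).$$

*Remark* 1. The variance $\sigma^2(f)$ has the same form as the Fan–Marron bound, in which $f^{(4)}$ replaces $\Psi$ and $4/25$ replaces $1/25$. The difference lies in (6). In the tails, each unit of length adds about $1/(8\pi)$ to $\mathrm E\Psi(X_1)^2$, however little probability it carries.

*Remark* 2. The thresholds $9$ and $14$ come from the proofs, and we do not claim that they are the smallest possible. Other kernels and finite sample performance are not studied here.

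# 3 The role of the support

In this section and the next, $\tilde h$ is an arbitrary bandwidth selector. Let $\mathcal U$ be the set of infinitely differentiable functions $u$ with compact support in $\{f>0\}$ and $\int u=0$. Write $g_u=f+n^{-1/2}u$.

**Theorem 2.** *Let $s\ge9$ and $f\in\mathcal F(s,C)$.*

*a)* Information bound. *For every $t>0$,*

$$\sup_{U}\,\liminf_{n\to\infty}\,\max_{u\in U}\mathrm P_{g_u}\left(\sqrt n\,\Big|\frac{\tilde h}{h_0(g_u)}-1\Big|>t\right)\ge2\Phi\big(-t/\sigma(f)\big),$$

*where $U$ ranges over the finite subsets of $\mathcal U$. If $L(0)=\infty$, the right-hand side equals one for every $t$. Under the conditions of Theorem 1c), equality holds for $\tilde h=\hat h$.*

*b)* Support of infinite length. *If (T) holds and $L(0)=\infty$, there are $c>0$ and densities $g_n\in\mathcal F(s,2C)$, with $g_n/f\to1$ uniformly on $\{f>0\}$, such that for all large $n$*

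$$\inf_{\tilde h}\max_{g\in\{f,g_n\}}\mathrm P_g\left(\Big|\frac{\tilde h}{h_0(g)}-1\Big|\ge c\sqrt{L_n/n}\right)\ge\frac14 .$$

*Remark* 3. Together with Theorem 1b), this identifies the locally optimal rate. It is $n^{-1/2}(\log n)^{1/4}$ at every finite normal mixture and $n^{-1/2}(\log n)^{1/2}$ at the logistic density. The MISE-optimal bandwidth of these densities can be selected at the rate $n^{-1/2}$.

# 4 The minimax rate

The next result shows that the exponent in Theorem 1a) is exact, and that compact support does not give a uniform root-$n$ rate.

**Theorem 3.** *a) Let $s\ge9$ and let $C$ be large enough, depending only on $s$. For every $\eta>0$,*

$$\liminf_{n\to\infty}\,\inf_{\tilde h}\sup_{f\in\mathcal F(s,C)}\mathrm P_f\left(\Big|\frac{\tilde h}{h_0(f)}-1\Big|\ge n^{-9s/(20s+10)-\eta}\right)\ge\frac12 .$$

*This remains true if only densities supported in $[-4,3]$ are considered.*

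*b) There are $c>0$ and a set $\mathcal G$ of infinitely differentiable densities supported in $[-4,3]$, with $\sup_{f\in\mathcal G}\|f^{(k)}\|_\infty<\infty$ for every $k$, such that*

$$\liminf_{n\to\infty}\,\inf_{\tilde h}\sup_{f\in\mathcal G}\mathrm P_f\left(\Big|\frac{\tilde h}{h_0(f)}-1\Big|\ge c\,n^{-9/20}\right)\ge\frac14 .$$

*Remark* 4. After rescaling, b) applies to each Hölder class of compactly supported densities in Tenreiro (2011), whatever its order, provided that the Hölder constant is large enough.

*Remark* 5. The exponent $9/20$ arises as follows. A plateau of $f$ at a height of order $n^{-4/5}$ carries a fraction $n^{-2/5}$ of the risk. It receives about $n^{1/5}$ observations, so its height is known only to relative accuracy $n^{-1/10}$. Windows that contain exactly one observation give $\Lambda'$ a square root singularity at $\mu=K(0)$. A plateau placed at this singularity leaves a relative uncertainty $n^{-2/5}(n^{-1/10})^{1/2}$ in $h_0$.

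# 5 Proofs

Throughout, $s\ge9$, $9/(10s+5)\le\beta<1/10$, $k_0=\int K^2=3/5$, and $n$ is large. Put

$$I_n=[-\log^2n,\log^2n],\qquad\mathcal H_n=[C_1^{-1}n^{-1/5},C_1n^{-1/5}],$$

where $C_1$ is a large constant. The symbols $\lesssim$ and $\asymp$ hide constant factors. In Sections 5.2 and 5.3, all estimates that do not use (T) are uniform in $f\in\mathcal F(s,C)$ and $h\in\mathcal H_n$.

A quantity is *negligible* if it is $O(n^{-1/2-\eta})$ for some $\eta>0$. A negligible bound stays negligible after integration over $I_n$. We write $O_*(\cdot)$ for a bound that holds both for a function of $h$ and for its image under $h\partial_h$.

By (3), $f^{1/s}$ is Lipschitz. In particular,

$$f(x')\lesssim f(x)+|x-x'|^s. \tag{7}$$

## 5.1 The mean absolute deviation of a kernel sum

Let $r\in C[-1,1]$ be close to the constant $1$ and let $p>0$ be small. Let $S$ be a sum of $n$ independent terms, each equal to $K(u)$ with probability $p\,r(u)\,du$ and to zero otherwise. Put $\mu=np$. For $p=0$, let $S$ be the sum of $K(u)$ over a Poisson process of intensity $\mu r$.

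Write the first three cumulants of $S$ as $\mu+\sqrt\mu\,y$, $\mu\kappa_2$ and $\mu\kappa_3$. Then $\kappa_2=\int K^2r-p(\int Kr)^2$ and $\kappa_3=\int K^3r+O(p)$ are polynomials in $p$ and the integrals $\int K^jr$.

**Lemma 1.** *Let $\mu\ge1$, let $y$ lie in a bounded set, and put $\epsilon=\mu^{-1/2}$ and $\zeta=y/\sqrt{\kappa_2}$. For $(p,r)$ near $(0,1)$,*

$$\mathrm E|S-\mu|=\sqrt{\mu\kappa_2}\,\psi(\zeta)-\frac{\kappa_3}{3\kappa_2}\,\zeta\varphi(\zeta)+\epsilon\,G(\epsilon,y,p,r)+O(e^{-c\mu}),$$

*where $c>0$ and $G$ has bounded derivatives of every order in all its arguments, for $\epsilon\in[0,1]$.*

**Proof:** Put $w(\xi)=\int(e^{i\xi K}-1)r$. The characteristic function of $S-\mu$ is

$$\gamma(\xi)=\exp\{i\xi\sqrt\mu\,y-\mu\xi^2Q(\xi)\},\qquad-\xi^2Q(\xi)=p^{-1}\log(1+pw(\xi))-i\xi\int Kr,$$

with the obvious limit at $p=0$. The function $Q$ is analytic in $(\xi,p,r)$, and $Q(\xi)=\kappa_2/2+i\kappa_3\xi/6+O(\xi^2)$.

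Choose an even smooth cut-off $\chi_0$, equal to one near zero, with $\operatorname{Re}Q\ge k_0/4$ on its support. If $U$ is uniform on $[-1,1]$, then $K(U)$ has a density. So $\operatorname{Re}w\le-c$ where $\chi_0\ne1$, and there $|\gamma|\le e^{-c\mu}$ for small $p$, with a smaller $c$.

The identity $\mathrm E|S-\mu|=\pi^{-1}\int(1-\operatorname{Re}\gamma(\xi))\xi^{-2}d\xi$ and the substitution $\xi=\epsilon t$ give

$$\mathrm E|S-\mu|=\frac{\sqrt\mu}\pi\int\frac{1-\chi_0(\epsilon t)\operatorname{Re}e^{ity-t^2Q(\epsilon t)}}{t^2}\,dt-\frac1\pi\int\frac{(1-\chi_0(\xi))\operatorname{Re}\gamma(\xi)}{\xi^2}\,d\xi. \tag{8}$$

The last term is $O(e^{-c\mu})$. In the first integral, the numerator is smooth, even in $t$ and zero at $t=0$, and its derivatives in the parameters have Gaussian decay in $t$. That integral is therefore smooth in $(\epsilon,y,p,r)$, with bounded derivatives.

After division by $\pi$, its value at $\epsilon=0$ is $\sqrt{\kappa_2}\,\psi(\zeta)$. Its derivative in $\epsilon$ there is

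$$-\frac{\kappa_3}{6\pi}\int t\sin(ty)\,e^{-\kappa_2t^2/2}\,dt=-\frac{\kappa_3}{3\kappa_2}\,\zeta\varphi(\zeta).$$

Taylor's formula in $\epsilon$ completes the proof. □

Define $\omega(\mu)=\mu\Lambda'(\mu)-\Lambda(\mu)$ for $\mu>0$ and $\omega(\mu)=0$ for $\mu\le0$. For $\mu\ge0$ put $\tilde\omega(\mu)=\omega(\mu)+\varphi(0)\sqrt{k_0\mu}$.

**Lemma 2.** *a) We have $\omega=\omega_1+\omega_2$, where $\omega_2$ is locally Lipschitz, $\omega_2'$ has locally bounded variation, and*

$$\omega_1(\mu)=-c_0\,\chi_1(\mu)\,(3/4-\mu)_+^{1/2}.$$

*Here $c_0>0$, and $\chi_1$ is smooth, supported in $]1/2,1[$ and equal to one near $3/4$.*

*b) The function $\omega'$ is Lipschitz on $]-\infty,1/2]$.*

*c) On $[4,\infty[$, $\tilde\omega^{(k)}(\mu)=O(\mu^{-k-1/2})$ for $k=0,1,2$.*

**Proof:** Let $Y_i=K(U_i)$, with $U_i$ independent and uniform on $[-1,1]$. Their density is $q(y)=\{3(3/4-y)\}^{-1/2}$ on $]0,3/4[$. Since $\mathrm ES_\mu=\mu$,

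$$\Lambda(\mu)=2e^{-2\mu}\sum_{k\ge0}\frac{(2\mu)^k}{k!}\,\mathrm E(\mu-Y_1-\cdots-Y_k)_+ .$$

For $k\ge1$, the second derivative of the $k$th expectation is the convolution power $q^{*k}$.

The density of $U_1^2+U_2^2$ at $t^2$ is proportional to the fraction of the circle of radius $t$ that lies in $[-1,1]^2$. It is thus bounded and monotone on its support. Hence the $q^{*k}$, $k\ge2$, have uniformly bounded variation. It follows that

$$\omega'(\mu)=\mu\Lambda''(\mu)=4\mu^2e^{-2\mu}q(\mu)+(\text{a function of locally bounded variation}),$$

which gives a).

On $[0,1/2]$, $q$ is smooth, and $(q^{*k})'=q(0+)q^{*(k-1)}+q'*q^{*(k-1)}$ is bounded uniformly in $k\ge2$. So $\Lambda'''$ is bounded there. As $\omega(0+)=\omega'(0+)=0$, b) follows.

For c), apply Lemma 1 with $(y,p,r)=(0,0,1)$. It suffices to show that the last term of (8), and its first three derivatives in $\mu$, decay exponentially on $[4,\infty[$. Expand

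$$\gamma(\xi)=e^{-2\mu}\sum_{k\ge0}\frac{(2\mu)^k}{k!}\,\hat q(\xi)^ke^{-i\xi\mu},$$

where $\hat q$ is the characteristic function of $Y_1$. Where $\chi_0\ne1$, $|\hat q|$ is bounded away from one. Also $|\hat q(\xi)|\lesssim|\xi|^{-1/2}$, because $q*q$ has bounded variation. The terms with $k\ge5$ can therefore be differentiated three times under the integral, and they contribute $O(e^{-c\mu})$.

For $k\le4$, the integral $\pi^{-1}\int(1-\chi_0)\operatorname{Re}(\hat q^ke^{-i\xi\mu})\,\xi^{-2}d\xi$ equals

$$\frac1\pi\int\frac{1-\chi_0\operatorname{Re}(\hat q^ke^{-i\xi\mu})}{\xi^2}\,d\xi-\mathrm E|Y_1+\cdots+Y_k-\mu| .$$

The expectation is linear in $\mu$ for $\mu>3$. This expression is thus smooth with polynomially bounded derivatives, and the factor $e^{-2\mu}$ gives the claim. □

## 5.2 Approximation of the risk

Put $\rho=\rho(h)=(nh^5/60)^{1/2}$ and

$$\mathbf y(g)=(y_1,y_2,y_3,y_4)=\left(\frac{\rho g''}{\sqrt g},\ \frac{\rho h^2g^{(4)}}{\sqrt g},\ hg,\ \frac1{\sqrt{nhg}}\right).$$

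Then

$$\frac b{\sqrt{V_0}}=y_1+\frac{y_2}{28},\qquad\frac V{V_0}=1+\frac{\sqrt{60}}{14}\,y_1y_4-\frac53\,y_3,$$

so $T/\sqrt{V_0}$ is a fixed function of $\mathbf y$. Each $y_i$ is proportional to a power of $h$. Consequently

$$(nh/k_0)^{1/2}\,h\partial_hT(h;g)=\sqrt g\;W(\mathbf y(g)),$$

where $W$ is a fixed function, smooth when $\mathbf y$ is bounded and $|y_1y_4|+|y_3|$ is small. From the formula for $T$ and the evenness of $\psi$,

$$W(y_1,0,0,0)=v(y_1)+\varphi(0),\qquad|W|\lesssim(|y_1|+|y_2|)(|y_1|+|y_2|+y_4)+y_3. \tag{9}$$

Let $\lambda_n=n^{-4/5}\log^2n$ and $\alpha=f^{1/2-2/s}$. Where $f>\lambda_n$, (3) gives $|y_1(f)|+|y_2(f)|\lesssim\alpha$. Therefore

$$\sqrt f\,|W(\mathbf y(f))|\lesssim f^{3/2-4/s}+n^{-2/5}\alpha\lesssim n^{-19/36}\qquad\text{where }\lambda_n<f\lesssim n^{-1/2}. \tag{10}$$

**Proposition 1.** *There is $\eta>0$ such that, for $h,h'\in\mathcal H_n$,*

$$n^{2/5}\big|\{R(h')-R(h)\}-\{R^*(h';f)-R^*(h;f)\}\big|\lesssim n^{-1/2-\eta}|\log(h'/h)|+n^{-3}.$$

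**Proof:** Fix $x$, and put $\mu=nhf(x)$ and

$$\Gamma_x(h)=\mathrm E|f_n(x)-f(x)|-\frac{\Lambda(\mu)}{nh},\qquad f_e(u)=\frac{f(x+hu)+f(x-hu)}2 .$$

Since $|\Gamma_x|\le K_h*f(x)+3f(x)$, the points outside $I_n$ contribute less than any power of $n$. So let $x\in I_n$.

*Case $f(x)\le\lambda_n$.* Put $\tilde K(u)=K(u)+uK'(u)$, a bounded even function. As $K$ is Lipschitz, for almost every $h$,

$$h\partial_h\mathrm E|f_n(x)-f(x)|=-\int\tilde K(u)f_e(u)\,\mathrm E\operatorname{sgn}(S'+K(u)-\mu)\,du,$$

where $S'=\sum_{i<n}K((x-X_i)/h)$.

The quantity $\Lambda(\mu)/(nh)$ is the same risk, computed for a Poisson process of constant intensity $nf(x)$. By Mecke's formula, its derivative is given by the same expression with $f(x)$ and $S_\mu$ in place of $f_e(u)$ and $S'$.

By (3) and (7), $|f_e(u)-f(x)|\lesssim d:=h^2\lambda_n^{1-2/s}$. Le Cam's Poisson approximation, followed by a coupling of the two Poisson processes, bounds the total variation distance between $S'$ and $S_\mu$ by a constant times

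$$n(h\lambda_n)^2+h\lambda_n+nhd\lesssim nhd .$$

Hence $n^{2/5}|h\partial_h\Gamma_x|\lesssim n^{2/5}d\,(1+nh\lambda_n)\lesssim n^{-28/45}\log^4n$, which is negligible.

*Case $f(x)>\lambda_n$.* Now $f\asymp f(x)$ on $[x-h,x+h]$. The variable $nhf_n(x)$ is distributed as $S$ in Lemma 1, with $p=hf(x)$ and $r=f_e/f(x)$. We have $\int u^2K=1/5$, $\int u^4K=\int u^2K^2=3/35$ and $\int K^3=27/70$. Taylor's formula and (3) give

$$y=O_*(\alpha),\qquad p=O_*(h\alpha),\qquad r-1=O_*(\epsilon\alpha),$$

$$y=\sqrt{nh/f}\;b+O_*(h^4f^{-1/2}),\qquad\kappa_2=\frac{nhV}f+O_*(h^3f^{-1/2}),\qquad\frac{\kappa_3}{3\kappa_2}=\frac3{14}+O_*(h+\epsilon\alpha).$$

Subtract the expansion of Lemma 1 at $(0,0,1)$ from the one at $(y,p,r)$. The two terms in $G$ differ by $O_*(\epsilon\alpha)$. Since $n^{2/5}\sqrt\mu/(nh)\asymp\sqrt f$, we obtain

$$n^{2/5}\{\Gamma_x(h)-T(h;f)(x)\}=O_*(h^3+n^{-2/5}\epsilon\alpha)+O(e^{-c\log^2n}).$$

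Here $n^{-2/5}\epsilon\alpha\asymp n^{-4/5}f^{-2/s}\lesssim n^{-28/45}$, so the $O_*$ bound is negligible. By (10), omitting $T$ where $f\le n^{-1/2}$ changes the scaled derivative by a negligible amount. Integration over $I_n$ concludes the proof. □

## 5.3 The estimating equation

Write $D(h;g)=(nh/k_0)^{1/2}\,h\partial_hR^*(h;g)=D_1(h;g)+D_2(h;g)$, where

$$D_1(h;g)=\frac1{\sqrt{k_0nh}}\int\omega(nhg),\qquad D_2(h;g)=\int_{\{g>n^{-1/2}\}}\sqrt g\;W(\mathbf y(g)).$$

Its limit will be $D_\infty(h)=\int\sqrt f\,v(y_1(f))$.

On bounded sets, $zv'(z)=z(4\Phi(z)-2)+5z^2\varphi(z)\asymp z^2$. The tail bound in (3) keeps the characteristic function of $f$ away from zero on a fixed neighbourhood of the origin, so $\int|f''|$ and $\int f''^2$ are bounded below. Moreover $\int\sqrt f\asymp1$, $v(0)<0$, and $v$ grows linearly at infinity. Thus $\rho_f\asymp1$, and on $\mathcal H_n$ the function $h\partial_hD_\infty$ is of exact order one and Lipschitz in $\log h$. It equals $5A/2$ at $h_1$, the unique zero of $D_\infty$.

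Put

$$\bar f=f+n^{-4/5},\qquad e_n=\sqrt{m\log n/n},\qquad\delta_n=n^{2/5}e_n\to0 .$$

Call $g=f+\Delta$ *admissible* if, with a fixed implied constant,

$$|\Delta^{(k)}|\lesssim m^ke_n\sqrt{\bar f}\ \text{ on }I_n\quad(0\le k\le4),\qquad|\Delta(x)|\le n^{-6}(1+x^2)^{-2}\ \text{ off }I_n. \tag{11}$$

For such $g$, the set $\{g>n^{-1/2}\}$ contains $\{f\ge2n^{-1/2}\}$ and is contained in $\{f\ge n^{-1/2}/2\}$. On the latter set,

$$|\Delta|/f+|\mathbf y(g)-\mathbf y(f)|\lesssim e_n(f^{-1/2}+m^2)\to0. \tag{12}$$

**Lemma 3.** *a) For admissible $g$, $D(h;g)-D_\infty(h)\to0$ uniformly on $\mathcal H_n$.*

*b) A minimizer $h_0$ exists, $h_0/h_1\to1$, and $D(h_0;f)$ is negligible.*

*c) If $g$ is admissible, $h\in\mathcal H_n$ and $D(h;g)\to0$, then*

$$D(h;g)-D(h_0;g)=\{5A/2+o(1)\}\log(h/h_0)+O(n^{-3/4}).$$

**Proof:** By (9), $D(h;g)-D_\infty(h)$ is the sum of

$$\varphi(0)\int(\sqrt f-\sqrt{g_+}),\qquad D_2(h;g)-\int\sqrt f\,W(y_1(f),0,0,0),\qquad\frac1{\sqrt{k_0nh}}\int\tilde\omega(nhg_+).$$

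The first term tends to zero and does not depend on $h$. The second tends to zero together with its image under $h\partial_h$. This follows from (12), because $y_2,y_3,y_4\to0$ uniformly on $\{f\ge n^{-1/2}/2\}$ and the integral of $\sqrt f$ over $\{f<2n^{-1/2}\}$ tends to zero.

By Lemma 2, $|\tilde\omega(\mu)|\lesssim\min(1,\sqrt\mu)$, and $|\tilde\omega(e^t\mu)-\tilde\omega(\mu)|\lesssim|t|^{1/2}$ for bounded $t$. So the third term tends to zero, and its increment from $h$ to $e^th$ is $O(n^{-2/5}|t|^{1/2}\log^2n+n^{-3})$. This proves a). The inequality $2ab\le a^2+b^2$ also gives

$$D(e^th;g)-D(h;g)=D_\infty(e^th)-D_\infty(h)+o(|t|)+O(n^{-3/4}). \tag{13}$$

For b), the usual bias and variance bounds give $R(n^{-1/5})\lesssim n^{-2/5}$. Evaluating the Fourier transform of the bias at a fixed small frequency gives

$$R(h)\ge\|K_h*f-f\|_1\gtrsim\min(h^2,1).$$

For $h\le n^{-1/5}$, use $\mathrm E|f_n-f|\ge\frac12\mathrm E|f_n-\mathrm Ef_n|$ and $\mathrm E|Y|\ge(\mathrm EY^2)^{3/2}(\mathrm EY^4)^{-1/2}$ on an interval where $f$ is bounded below. This gives $R(h)\gtrsim\min\{1,(nh)^{-1/2}\}$. Since $R$ is continuous, minimizers exist, and for large $C_1$ they lie well inside $\mathcal H_n$.

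Apply Proposition 1 to the inequalities $R(e^{\pm1/n}h_0)\ge R(h_0)$. By the mean value theorem, up to negligible terms, $D(\cdot;f)$ is nonnegative at a point of $[h_0,e^{1/n}h_0]$ and nonpositive at a point of $[e^{-1/n}h_0,h_0]$. By (13), $D(h_0;f)$ is negligible. Part a) then gives $h_0/h_1\to1$.

In c), part a) gives $h/h_1\to1$, and (13) applies. □

In particular, if $g$ is admissible, $h\in\mathcal H_n$ and $D(h;g)$ is negligible, then

$$\log\frac h{h_0}=-\frac{2+o(1)}{5A}\,\{D(h_0;g)-D(h_0;f)\}+\text{negligible}. \tag{14}$$

By Lemma 3b) applied to $g$, this holds for $h=h_0(g)$ whenever $g$ is an admissible density in $\mathcal F(s,2C)$.

From now on $\chi$ is a smooth nondecreasing function, equal to $0$ on $]-\infty,2]$ and to $1$ on $[3,\infty[$. Put $\Psi_1=(nh_0/k_0)^{1/2}\,\omega'(nh_0f)$.

**Lemma 4.** *There is a function $\Psi_2$, depending on $f$ and $n$, which vanishes on $\{f\le2n^{-1/2}\}$ and satisfies $|\Psi_2|\lesssim f^{-1/2}$, such that the following hold for admissible $g=f+\Delta$.*

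*a) $D_2(h_0;g)-D_2(h_0;f)-\int\Psi_2\Delta$ is negligible.*

*b) $|D_1(h_0;g)-D_1(h_0;f)|\lesssim n^{-2/5}\delta_n^{1/2}\log^2n$.*

*c) $D_1(h_0;g)-D_1(h_0;f)-\int\Psi_1\Delta$ is negligible if $\Delta$ vanishes on $\{f<n^{-1/4}\}$, or if (T) holds and $\beta<1/15$.*

*d) $\sqrt f\,(\Psi_1+\Psi_2-\Psi)\to0$ uniformly on $\{f\ge n^{-1/4}\}$.*

**Proof:** Where $f\asymp n^{-1/2}$ we have $|y_1(g)|+|y_2(g)|\lesssim\alpha+m^2e_n\lesssim\alpha$, so (10) holds for $g$ as well. With negligible error, we may therefore replace the indicators in $D_2(h_0;g)$ and $D_2(h_0;f)$ by the common weight $\chi(\sqrt nf)$.

Expand $\sqrt g\,W(\mathbf y(g))$ in $(g,g'',g^{(4)})$ around $(f,f'',f^{(4)})$. By (11), the second order remainder is at most a constant times

$$\sqrt f\,e_n^2(f^{-1/2}+m^2)^2\lesssim e_n^2(n^{1/4}+m^4).$$

This is negligible because $\beta<1/10$. The linear term is $\int(\gamma_0\Delta+\gamma_2\Delta''+\gamma_4\Delta^{(4)})$. With $W_i=\partial W/\partial y_i$, the coefficients are $\chi(\sqrt nf)$ times

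$$\frac{W-y_1W_1-y_2W_2+2y_3W_3-y_4W_4}{2\sqrt f},\qquad\rho W_1,\qquad\rho h_0^2W_2,$$

respectively. They have compact support, so integration by parts gives a) with $\Psi_2=\gamma_0+\gamma_2''+\gamma_4^{(4)}$. By (3), each differentiation in $x$ multiplies the bounds on $\chi(\sqrt nf)$ and on the $y_i$ by at most a constant times $f^{-1/s}$. Hence

$$|\Psi_2|\lesssim f^{-1/2}+f^{-2/s}+h_0^2f^{-4/s}\lesssim f^{-1/2}.$$

On $\{f\ge n^{-1/4}\}$ the weight equals one, $\rho(h_0)-\rho_f\to0$, and $y_2,y_3,y_4\to0$ uniformly. The same derivative bounds and (9) give $\sqrt f\,\Psi_2=\sqrt f\,\Psi+\varphi(0)/2+o(1)$. Lemma 2c) gives $\sqrt f\,\Psi_1=-\varphi(0)/2+o(1)$. This proves d).

For b) and c), put $\mu=nh_0f$ and $d=nh_0\Delta$. By Lemma 2b) and (11), the complement of $I_n$ contributes $O(n^{-3})$. On $I_n$ we have $|d|\lesssim\delta_n\sqrt{1+\mu}$. Lemma 2 then gives $|\omega(\mu+d)-\omega(\mu)|\lesssim\delta_n^{1/2}$, and b) follows.

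Where $\mu\notin[1/4,5]$, Lemma 2 gives $|\omega(\mu+d)-\omega(\mu)-d\,\omega'(\mu)|\lesssim\delta_n^2$. Since $n^{-2/5}\delta_n^2$ is negligible, the first case of c) is proved.

For almost every $\mu\in[1/4,5]$, the same remainder is at most

$$\Omega(\mu)=\int_{|u|\le C'\delta_n}|\omega'(\mu+u)-\omega'(\mu)|\,du,$$

for a constant $C'$. By Lemma 2a), $\int_{1/4}^5\Omega\lesssim\delta_n^{3/2}$. Under (T), the image of Lebesgue measure under $x\mapsto nh_0f(x)$ has a density on $[1/4,5]$, bounded by a number $w_n$ that satisfies

$$w_n\log n\lesssim L_n\lesssim\log n,\qquad w_n\log n\to0\ \text{ if }L(0)<\infty. \tag{15}$$

These points therefore contribute $O(n^{-2/5}\delta_n^{3/2})$, which is negligible for $\beta<1/15$. □

## 5.4 Proof of Theorem 1

We have $\hat f(x)=n^{-1}\sum_iJ_m(x-X_i)$, where $J_m=mJ(m\,\cdot)$. Here $J$ is an even Schwartz function with integral one whose other moments vanish.

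The lower bound on $\beta$ gives $m^{-s}\le e_nn^{-2/5}\le n^{-4/5}$. For $k\le4$, the bias of $\hat f^{(k)}(x)$ is $O(m^{k-s})$. By (7), its variance is $O(m^{2k+1}\bar f(x)/n)$. It is an average of terms bounded by $O(m^{k+1})$.

Bernstein's inequality on a grid of mesh $n^{-2}$ gives the first part of (11) for $\Delta=\hat f-f$, with probability tending to one. The second part holds when all $|X_i|\le\frac12\log^2n$. Thus $\hat f$ is admissible with probability tending to one, uniformly over $\mathcal F(s,C)$. We work on this event.

The integral that defines $\hat h_1$ is increasing in $h$, and by (12) it equals $D_\infty(h)+o(1)$ on $\mathcal H_n$. Hence $\hat h_1/h_1\to1$. By Lemma 3a), $D(\cdot;\hat f)$ is negative at $\hat h_1/2$ and positive at $2\hat h_1$. So $D(\hat h;\hat f)=0$, and (14) holds with $(g,h)=(\hat f,\hat h)$.

For a deterministic integrable function $F$, $\int F\Delta$ is the centred sample mean of $J_m*F$ plus a bias of order $m^{-s}\|F\|_1$. By (7), $|J_m|*f\lesssim\bar f$, so the Cauchy–Schwarz inequality gives

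$$\int(J_m*F)^2f\lesssim\int F^2\bar f. \tag{16}$$

*Part a).* For $F=\Psi_2$, the variance is $O(n^{-1}\log^2n)$ and the bias is $O(n^{1/4}m^{-s}\log^2n)$, which is negligible. By (14) and Lemma 4a), b), uniformly over the class,

$$|\log(\hat h/h_0)|\lesssim n^{-9/20}m^{1/4}\log^{9/4}n+O_p(n^{-1/2}\log n).$$

For $\beta=9/(10s+5)$ we have $n^{-9/20}m^{1/4}=n^{-9s/(20s+10)}$, and a) follows.

*Part b).* By (14) and Lemma 4a), c),

$$\log(\hat h/h_0)=-\frac{2+o(1)}{5A}\int(\Psi_1+\Psi_2)\Delta+o(n^{-1/2}).$$

Write $\Psi_1+\Psi_2=F_1+F_2+F_3$. Here $F_2$ and $F_3$ are the parts of $(nh_0/k_0)^{1/2}\omega_1'(nh_0f)$ on which $|\omega_1'|\le m$ and $|\omega_1'|>m$, respectively. Both are supported where $f\asymp n^{-4/5}$.

By (15), $\|F_3\|_1\lesssim n^{2/5}/m$. So (11) gives $|\int F_3\Delta|\lesssim e_n/m=o(n^{-1/2})$.

The biases for $F_1$ and $F_2$ are $O(n^{2/5}m^{-s}\log^2n)$, which is negligible because $\beta s>9/10$. For the variances, Lemma 2 and (15) give

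$$\int F_2^2\bar f\lesssim w_n\log m\lesssim L_n,\qquad F_1^2\bar f\lesssim\min\{1,(nh_0f)^2\}. \tag{17}$$

The last function has integral at most $L_n+o(1)$. Now (16) proves b).

*Part c).* By (15) and (17), the term $F_2$ now contributes $o_p(n^{-1/2})$. By Lemma 4d), $F_1\to\Psi$ pointwise on $\{f>0\}$. By (17), $F_1^2\bar f$ is bounded and vanishes outside this set, which has finite measure.

For any continuous $F_0$ with compact support in $\{f>0\}$, dominated convergence gives

$$\int(F_1-F_0)^2\bar f\to\int(\Psi-F_0)^2f .$$

The limit can be made arbitrarily small by the choice of $F_0$, and $J_m*F_0\to F_0$ uniformly. With (16), this shows that $J_m*F_1\to\Psi$ in $L_2(f)$. The stated expansion follows, and the central limit theorem applies. □

## 5.5 Proof of Theorem 2

*Part a).* For $u\in\mathcal U$ and large $n$, $g_u$ is admissible and belongs to $\mathcal F(s,2C)$. By (14) and Lemma 4,

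$$\sqrt n\,\log\frac{h_0(g_u)}{h_0(f)}\to\dot h(u):=-\frac2{5A}\int\Psi u. \tag{18}$$

For $u\ne0$, the model $f+\theta u$ is differentiable in quadratic mean at $\theta=0$, with information $I(u)=\int u^2/f$. We use the local asymptotic minimax theorem (van der Vaart 1998, Theorem 8.11). It states that, for a bowl-shaped loss of the $\sqrt n$-scaled error, the local minimax risk for estimating $\theta\dot h(u)$ is at least the expected loss under $N(0,\dot h(u)^2/I(u))$.

Apply it to the estimator $\log(\tilde h/h_0(f))$ and the loss $1\{|\cdot|>t'\}$, and let $t'\downarrow t$. In view of (18), this gives the stated bound with $\dot h(u)^2/I(u)$ in place of $\sigma^2(f)$.

The functions $u/f$, $u\in\mathcal U$, are dense among the centred functions in $L_2(f)$. Hence $\sup_u\dot h(u)^2/I(u)=\sigma^2(f)$. By the Riesz representation theorem, this includes the case $\Psi\notin L_2(f)$, where both sides are infinite.

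Equality for $\hat h$ follows from Theorem 1c), (18) and Le Cam's third lemma.

*Part b).* Put $\ell_n=\int\chi(n^{1/4}f)$. Condition (T) makes $\log L(\lambda)$ a Lipschitz function of $\log\log(1/\lambda)$ for small $\lambda$. Thus $\ell_n\asymp L_n\to\infty$.

Fix a smooth density $u_0$ with compact support in $\{f>0\}$, and let

$$u_n=\sqrt f\,\chi(n^{1/4}f)-c_nu_0,\qquad g_n=f+c\,(n\ell_n)^{-1/2}u_n,$$

where $c_n=O(1)$ is chosen so that $\int u_n=0$. The function $u_n$ is supported in $\{f\ge n^{-1/4}\}$, and (3) gives $|u_n^{(k)}|\lesssim f^{1/2-k/s}$ there for $k\le s$. So, for large $n$, $g_n$ is admissible and belongs to $\mathcal F(s,2C)$, and $g_n/f\to1$ uniformly.

Since $\int u_n^2/f\lesssim\ell_n$, the laws of the sample under $f$ and $g_n$ are at total variation distance at most $1/2$ when $c$ is small. By (6) and Lemma 4d),

$$\int(\Psi_1+\Psi_2)u_n=-\{\varphi(0)/2+o(1)\}\,\ell_n .$$

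Hence (14) and Lemma 4 give $\log(h_0(g_n)/h_0(f))\asymp\sqrt{L_n/n}$. Le Cam's two-point inequality concludes the proof. □

## 5.6 Proof of Theorem 3

*Placing the plateau.* Let $P$ be the $s$th power of an infinitely differentiable function with values in $[0,1]$, supported in $[0,3]$ and equal to one on $[1,2]$. Then $|P^{(k)}|\lesssim P^{1-k/s}$ for $k\le s$. Put

$$f_0=\frac{P(\cdot+4)}{\int P},\qquad\lambda=\frac3{4nh_0(f_0)}\asymp n^{-4/5},\qquad f=\Big(1-\lambda\int P\Big)f_0+\lambda P .$$

For large $C$, both $f_0$ and $f$ belong to $\mathcal F(s,C)$.

The two terms of $f$ have disjoint supports. The second contributes $O(n^{-2/5})$ to $D$. The first is admissible relative to $f_0$, so Lemmas 3b) and 4a), b) show that it contributes $o(n^{-2/5})$ at $h_0(f_0)$. Thus $D(h_0(f_0);f)=O(n^{-2/5})$. Lemma 3b), c), with $g=f$, now yields

$$nh_0(f)\lambda=3/4+O(n^{-2/5}). \tag{19}$$

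*The alternatives.* Let $\varsigma\ne0$ be infinitely differentiable, supported in $]0,1[$ and odd about $1/2$, with $|\varsigma|\le1$. For $\vartheta\in[-1,1]^M$, put

$$g_\vartheta(x)=f(x)+\lambda a\sum_{j=1}^M\vartheta_j\,\varsigma\big(M(x-1)-j+1\big).$$

We use two choices of $(M,a)$.

(i) $M=\lfloor n^\beta\rfloor$ and $a=n^{4/5}M^{-s}$, with $9/(10s+5)<\beta<9/(10s)$.

(ii) $M=1$ and $a=c\,n^{-1/10}$, with $c$ small.

In both cases $n^{-1/10}\lesssim a\to0$ and $g_\vartheta$ is admissible relative to $f$. It belongs to $\mathcal F(s,C)$ for large $C$, because $\lambda aM^k\lesssim\lambda^{1-k/s}$ for $k\le s$.

By Lemma 2a) and (19), with $\mu=nh_0(f)\lambda$ and uniformly in $|t|\le1$,

$$\omega(\mu(1+at))-\omega(\mu)=-c_0\,(3a/4)^{1/2}(-t)_+^{1/2}+O(a+n^{-1/5}).$$

The error is $o(\sqrt a)$. The perturbation does not affect $D_2$. Since $\varsigma$ is odd, integration over $[1,2]$ and (14) give, uniformly in $\vartheta$,

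$$\log\frac{h_0(g_\vartheta)}{h_0(f)}=c_n\,n^{-2/5}\sqrt a\,\Big\{\frac1M\sum_{j=1}^M|\vartheta_j|^{1/2}+o(1)\Big\}, \tag{20}$$

where $c_n\asymp1$ does not depend on $\vartheta$.

*Part b).* Use (ii) and $\vartheta\in\{0,1\}$. By (20), the two optimal bandwidths have a relative separation of order $n^{-9/20}$. The $\chi^2$ divergence between the two densities is at most $\lambda a^2\lesssim c^2/n$. For small $c$, the two laws of the sample are therefore at total variation distance at most $1/2$.

Let $\mathcal G$ consist of these pairs for all large $n$. They converge to $f_0$ with all their derivatives, so $\mathcal G$ has the stated properties. The two-point inequality proves b).

*Part a).* Use (i), so that $n^{-2/5}\sqrt a=M^{-s/2}$, and fix an integer $k_1$. The function $|t|^{1/2}$ is not a polynomial on $[-1,1]$. By the Hahn–Banach and Riesz theorems, there are probability measures $\pi_0$ and $\pi_1$ on $[-1,1]$ with equal moments up to order $k_1$ and different means of $|t|^{1/2}$.

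Draw the $\vartheta_j$ independently from $\pi_0$ or from $\pi_1$. By (20) and the law of large numbers, $M^{s/2}\log(h_0(g_\vartheta)/h_0(f))$ concentrates under the two priors around values whose distance is bounded away from zero.

It remains to compare the two mixture laws of the sample. Let $n_j$ be the number of observations in the $j$th of the $M$ cells of $[1,2]$. The joint law of these counts and of the observations outside $[1,2]$ does not depend on $\vartheta$. With probability tending to one, all $n_j\le2n\lambda/M$. In that case

$$n_ja^2\lesssim n^{9/5}M^{-2s-1}\lesssim n^{-\nu},\qquad\nu=(2s+1)\beta-9/5>0 .$$

Given the counts, the cells are independent. In cell $j$, take the two mixture densities with respect to the uniform law. With $\pi=\pi_1-\pi_0$, their squared $L_2$ distance is

$$\iint\big(1+a^2tt'\|\varsigma\|_2^2\big)^{n_j}\,\pi(dt)\,\pi(dt')\le4\sum_{k>k_1}\frac{(n_ja^2)^k}{k!}\lesssim n^{-\nu k_1}.$$

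The total variation distance between the two mixtures is therefore $O(Mn^{-\nu k_1/2})+o(1)$. It tends to zero when $k_1$ is large.

Consequently, under one of the two mixtures, any selector has a relative error of order at least $M^{-s/2}$ with probability at least $1/2-o(1)$. Since $M^{-s/2}\asymp n^{-s\beta/2}$ and $\beta$ can be taken arbitrarily close to $9/(10s+5)$, part a) follows. □
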